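# Multilevel Schwarz methods and Hardy's inequality

Claude

*Autonomous unpublished manuscript*

**Summary.** We study multilevel Schwarz methods for Poisson's equation with Dirichlet conditions on an arbitrary open subset of the unit square or cube. On each of $L$ uniform grids, the finest of mesh size $h$, the methods use the piecewise linear nodal functions that are supported in the set. We prove that the condition number of the additive method lies between two absolute multiples of the best constant in a discrete Hardy inequality. On a fixed set, the method is therefore optimal if and only if Hardy's inequality holds. In the plane, we determine every eigenvalue, up to an absolute factor, from packings of annuli.

The multigrid cycle with $\gamma$ coarse corrections and Gauss-Seidel smoothing is governed in the same way by a weighted Hardy inequality. In three dimensions, the worst contraction numbers over all sets are $1-\Theta(h^{2/3})$ for the V-cycle and $1-\Theta(1/L)$ for the W-cycle. The cycle with $\gamma=3$, and in the plane already the W-cycle, has linear cost and converges at a rate independent of the set and of the mesh.

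*Mathematics Subject Classification (2020):* 65N55, 65F10, 65N30, 26D10

## 1. Introduction

The preconditioner of Bramble, Pasciak and Xu [3] and the closely related multilevel additive Schwarz (MAS) method have condition numbers that do not grow with the number of levels. This was proved by Oswald [13] and Zhang [20] for domains that are unions of elements of the coarsest mesh. For recent work on the constants, see Jiang et al. [8].

Zhang's proof has an unusual feature. He places a nonconvex domain $\Omega$ inside a convex one and splits a function there. The part of the splitting that lives near $\partial\Omega$ is then controlled by Hardy's inequality

$$\int_\Omega \frac{u(y)^2}{\operatorname{dist}(y,\partial\Omega)^2}\,dy\le H(\Omega)\int_\Omega|\nabla u|^2\,dy,\qquad u\in H^1_0(\Omega). \tag{1}$$

On a polygon this inequality always holds, and other proofs do without it. We ask whether (1) is only a convenient tool or the actual reason for optimality. The question has content once $\Omega$ is allowed to be any open set, with each level contributing the nodal functions that fit into $\Omega$.

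These spaces were studied by Kornhuber and Yserentant [10], whose paper is the closest earlier work. They obtained bounds polynomial in the number of levels for general plane domains, and uniform bounds when the complement of the domain is sufficiently thick. Oswald [14] also gave geometric conditions for optimality. The same spaces occur in monotone multigrid methods for obstacle problems; cf. Kornhuber [9]. Other multilevel constructions for complicated domains are found in Hackbusch and Sauter [7] and Grasedyck et al. [5]. These papers give upper bounds and sufficient conditions. We know of no earlier necessary and sufficient condition, and of no two-sided estimate valid for each domain.

We show that the norm induced by the MAS preconditioner is equivalent, on every open set, to the energy norm augmented by a discrete form of the left side of (1). The constants depend only on the dimension. For the multigrid cycle with $\gamma$ coarse corrections, the same holds with a weight that depends on $\gamma$. From these equivalences we obtain a geometric formula for the order of each eigenvalue in the plane, and the exact order of the worst convergence rate for each cycle. We treat only Dirichlet conditions and unmodified nodal functions.

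Several ideas are borrowed. Discarding nodal values near the boundary goes back to [10, 20]. The norm in Theorem 3.1 is a discrete relative of the norm of Triebel's refined localization spaces [16], which have wavelet bases on arbitrary domains. In Sect. 4, we adapt Pommerenke's construction of Cantor sets inside uniformly perfect sets [15], and Wannebo's way of summing over scales [18]. Disjoint annuli are a standard source of upper bounds for eigenvalues; cf. [6].

The methods are defined in Sect. 2, and the norm equivalence is proved in Sect. 3. Section 4 describes the spectrum for plane domains. Section 5 treats the multiplicative methods, and Sect. 6 identifies the worst domains.

## 2. Multilevel additive Schwarz methods on an open set

Let $\Omega$ be an open subset of $Q=(0,1)^d$, $d=2$ or $3$, and let $a(u,v)=\int\nabla u\cdot\nabla v$. Functions are extended by zero to $\mathbb R^d$. We write $\|\cdot\|$ for the $L^2$ norm, and $\|\cdot\|_a$ for the energy norm and its operator norm. Adjoints and inequalities between operators refer to $a(\cdot,\cdot)$. The positive constants $c$ and $C$ depend only on $d$ and, where it occurs, on the integer $\gamma$. They never depend on $\Omega$ or $L$. The notation $X\asymp Y$ means $cY\le X\le CY$.

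Let $h_l=2^{-l}$, $0\le l\le L$, and $h=h_L$. We divide each cube of the grid $h_l\mathbb Z^d$ into the $d!$ simplices that share its main diagonal. These triangulations are nested. Let $\phi^l_x$ be the piecewise linear nodal function at $x\in h_l\mathbb Z^d$, and put

$$\omega^l_x=\{\phi^l_x>0\},\qquad \mathcal N^l=\{x:\ \omega^l_x\subset\Omega\},\qquad V^l=\operatorname{span}\{\phi^l_x:\ x\in\mathcal N^l\}.$$

We assume that $N=\#\mathcal N^L>0$. The *constrained nodes* form the set $Z=h\mathbb Z^d\setminus\mathcal N^L$, which includes all fine nodes outside $Q$. Every set of fine nodes with this last property occurs, for $\Omega=Q\setminus Z$.

Each nodal function is a nonnegative combination of the nodal functions of any finer level. Hence $\{0\}=V^0\subset V^1\subset\dots\subset V^L\subset H^1_0(\Omega)$, and

$$x\in\mathcal N^l\iff \omega^l_x\cap Z=\emptyset. \tag{2}$$

By scaling, any $v=\sum_xc_x\phi^l_x$ satisfies

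$$a(v,v)\le C\sum_x\|c_x\phi^l_x\|_a^2,\qquad \sum_x\|c_x\phi^l_x\|_a^2\asymp h_l^{d-2}\sum_xc_x^2\asymp h_l^{-2}\|v\|^2. \tag{3}$$

Let $P^l_x$ be the $a$-orthogonal projection of $V^L$ onto the span of $\phi^l_x$, and let

$$P=\sum_{l=1}^L\sum_{x\in\mathcal N^l}P^l_x .$$

**Algorithm 2.1 (MAS).** To compute $u_h\in V^L$ with $a(u_h,v)=f(v)$ for all $v\in V^L$, apply the conjugate gradient method to

$$Pu_h=\sum_{l=1}^L\sum_{x\in\mathcal N^l}\frac{f(\phi^l_x)}{a(\phi^l_x,\phi^l_x)}\,\phi^l_x .$$

For $\Omega=Q$, this is the multilevel diagonal scaling of [20, Sect. 4]. We use three results from that paper. The first is [20, (5)]:

$$a(P^{-1}u,u)=\min\Big\{\sum_{l,x}\|c^l_x\phi^l_x\|_a^2:\ u=\sum_l\sum_{x\in\mathcal N^l}c^l_x\phi^l_x\Big\}. \tag{4}$$

Next, consider the matrix of the absolute values of the cosines between the functions $\phi^l_x$. Its spectral norm bounds $\lambda_{\max}(P)$, and is at most $C$ for $\Omega=Q$ [20, Lemma 3.5]. A general $\Omega$ gives a principal submatrix, so that

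$$1\le\lambda_{\max}(P)\le C. \tag{5}$$

Finally, let $F$ be the product of all the factors $I-P^l_x$, each taken once, in any order. The same matrix bound and [20, Lemmas 5.1 and 5.2] give

$$P\le C\,(I-F^*F). \tag{6}$$

We now introduce the Hardy forms. Let $\delta(y)=h+\operatorname{dist}(y,Z)$. For an integer $\gamma\ge1$, put

$$b_\gamma(u)=\int\frac{u^2}{\delta^2}\Big(\frac h\delta\Big)^{\log_2\gamma}dy,\qquad H_\gamma=\max_{0\ne u\in V^L}\frac{b_\gamma(u)}{a(u,u)} .$$

Thus $H_1$ is the best constant in a discrete version of (1). Testing with a fine nodal function next to $Z$ shows that $H_\gamma\ge c$.

The forms $b_\gamma$ can be expressed through the boundary layers $\Gamma_l=\{\delta\le5h_l\}$:

$$b_\gamma(u)\asymp\sum_{l=0}^L\gamma^{\,l-L}J_l(u),\qquad J_l(u)=h_l^{-2}\int_{\Gamma_l}u^2 . \tag{7}$$

Indeed, $h\le\delta\le5$ everywhere. The largest $l\le L$ with $y\in\Gamma_l$ therefore has $h_l\asymp\delta(y)$, and its term dominates the geometric sum of the weights at $y$.

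## 3. Condition number estimate

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $P$. Let $\mu_1\le\dots\le\mu_N$ be those of the Rayleigh quotient $a(u,u)/b_1(u)$ on $V^L$.

**Theorem 3.1.** *For every open set $\Omega\subset Q$ and every $L$,*

$$a(P^{-1}u,u)\asymp a(u,u)+b_1(u),\qquad u\in V^L. \tag{8}$$

*Consequently $\lambda_k\asymp\min(1,\mu_k)$ for all $k$, and $\kappa(P)\asymp H_1$.*

We first show that every multilevel splitting has to pay for the Hardy term. The reason is that an admissible nodal function can be close to $Z$ only near the boundary of its own support.

**Lemma 3.1.** *If $u=\sum_l\sum_{x\in\mathcal N^l}c^l_x\phi^l_x$, then $b_1(u)\le C\sum_{l,x}\|c^l_x\phi^l_x\|_a^2$.*

*Proof.* The function $\phi^l_x$ is at most one, has Lipschitz constant $C/h_l$, and vanishes on $Z$ by (2). Therefore

$$\phi^l_x/\delta\le Ch_l^{-1}\min(1,h_l/\delta).$$

Put $\rho_l=\min(h_l/\delta,\ \delta/h_l)^{1/2}$. At each point,

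$$\sum_l\rho_l\le C,\qquad \rho_l^{-1}\min(1,h_l/\delta)^2\le(h_l/\delta)^{1/2},$$

and at most $d+1$ nodal functions of each level are nonzero. The Cauchy-Schwarz inequality gives

$$\frac{u^2}{\delta^2}\le C\sum_{l,x}\rho_l^{-1}\Big(\frac{c^l_x\phi^l_x}{\delta}\Big)^2\le C\sum_{l,x}(c^l_x)^2h_l^{-2}\Big(\frac{h_l}{\delta}\Big)^{1/2}\mathbf 1_{\omega^l_x}.$$

By (2), $\delta(y)\ge\operatorname{dist}(y,\partial\omega^l_x)$ for $y\in\omega^l_x$. All the sets $\omega^l_x$ are scaled copies of one polytope, on which the inverse square root of the distance to the boundary is integrable. Hence $\int_{\omega^l_x}(h_l/\delta)^{1/2}\le Ch_l^d$. We integrate and use (3). □

**Lemma 3.2.** *Let $u\in V^L$. There are functions $v_l\in V^l$, with $v_0=0$ and $v_L=u$, and numbers $\varepsilon_l$, such that*

$$h_l^{-2}\|u-v_l\|^2\le C\big(\varepsilon_l^2+J_l(u)\big),\qquad \sum_{l=0}^L\varepsilon_l^2\le Ca(u,u). \tag{9}$$

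*Moreover, every $U\in V^l$ satisfies*

$$a(U,U)\le C\big(a(u,u)+h_l^{-2}\|u-U\|^2\big). \tag{10}$$

*Proof.* Let $w_l$ be the $a$-orthogonal projection of $u$ onto the full level $l$ finite element subspace of $H^1_0(Q)$. Then $w_0=0$ and $w_L=u$. Since $Q$ is convex, the usual duality argument gives $\|w_k-w_{k-1}\|\le Ch_k\|w_k-w_{k-1}\|_a$; cf. [20, (9)]. Thus

$$\varepsilon_l:=h_l^{-1}\|u-w_l\|\le C\sum_{k>l}2^{l-k}\|w_k-w_{k-1}\|_a .$$

The differences $w_k-w_{k-1}$ are $a$-orthogonal, and Young's inequality for convolutions gives the second part of (9).

Let $v_l=\sum_{x\in\mathcal N^l}w_l(x)\phi^l_x$. If $x\notin\mathcal N^l$, then $\omega^l_x$ meets $Z$. Its diameter is at most $2\sqrt d\,h_l$, so it lies in $\Gamma_l$. Therefore

$$\|w_l-v_l\|^2\le Ch_l^d\sum_{x\notin\mathcal N^l}w_l(x)^2\le C\int_{\Gamma_l}w_l^2\le Ch_l^2\big(\varepsilon_l^2+J_l(u)\big),$$

which proves (9). Finally, (3) gives $\|U\|_a\le\|w_l\|_a+Ch_l^{-1}\|U-w_l\|$, and (10) follows. □

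*Proof of Theorem 3.1.* The lower bound in (8) follows from (5), (4) and Lemma 3.1. For the upper bound, we insert $u=\sum_l(v_l-v_{l-1})$ into (4). By (3), (9) and (7),

$$a(P^{-1}u,u)\le C\sum_{l=0}^Lh_l^{-2}\|u-v_l\|^2\le C\big(a(u,u)+b_1(u)\big).$$

The minimax principle now gives $\lambda_k^{-1}\asymp1+\mu_k^{-1}$. The estimate of $\kappa(P)$ follows from (5) and $\mu_1^{-1}=H_1\ge c$. □

**Corollary 3.1.** *Fix a nonempty open set $\Omega\subset Q$, and let $H(\Omega)\in(0,\infty]$ be the best constant in (1). Let $\kappa_L$ be the condition number of $P$ with $L$ levels. Then*

$$cH(\Omega)\le\liminf_{L\to\infty}\kappa_L\le\sup_L\kappa_L\le CH(\Omega).$$

*In particular, $\kappa_L$ is bounded if and only if Hardy's inequality holds in $\Omega$.*

*Proof.* For $z\in Z$, the set $\omega^L_z$ meets $\mathbb R^d\setminus\Omega$. Conversely, each point of $\mathbb R^d\setminus\Omega$ lies in such a set. Hence

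$$|\operatorname{dist}(y,Z)-\operatorname{dist}(y,\partial\Omega)|\le\sqrt d\,h,\qquad y\in\Omega .$$

This gives $H_1\le d\,H(\Omega)$. If $u\in C^\infty_c(\Omega)$, its nodal interpolant belongs to $V^L$ for large $L$, and converges to $u$ uniformly and in $H^1$. Thus $\liminf_LH_1\ge H(\Omega)$. □

Inequality (1) holds, for instance, whenever the complement of $\Omega$ has uniformly positive capacity density; see Ancona [1] and Lewis [11]. This allows slits and fractal sets of measure zero.

*Remark 3.1.* No other scaling of the nodal functions does essentially better. If $\tilde P=\sum\theta^l_xP^l_x$ has positive weights with maximum $\theta$, then $\lambda_{\max}(\tilde P)\ge\theta$ and $\tilde P\le\theta P$. Hence $\kappa(\tilde P)\ge1/\lambda_1\ge cH_1$.

We record one more estimate for later use.

**Lemma 3.3.** *If $U\in V^l$, then $J_l(U)\le Ca(U,U)$.*

*Proof.* Each $z\in Z$ lies in some $\omega^l_x$, and then $U(x)=0$ by (2). A level $l$ element $\tau$ that meets $\Gamma_l$ is therefore within distance $Ch_l$ of a zero of $U$. Since $\nabla U$ is constant on elements, $h_l^{-2}\int_\tau U^2$ is at most $C$ times the energy of $U$ in a $Ch_l$-neighborhood of $\tau$. These neighborhoods have bounded overlap. □

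## 4. The spectrum for plane domains

For $d=2$, the eigenvalues can be read off from the geometry of $Z$. We call an annulus

$$A=\{y:\ r<|y-z|<R\},\qquad z\in Z,\quad 4h\le r<R,$$

a *gap* if the wider annulus $\{r/2<|y-z|<2R\}$ contains no point of $Z$. Its *modulus* is $\log_2(R/r)$. The wider annulus contains two nodes, symmetric about $z$, at distance more than $R$ from $z$. Both lie in $Q$, so $z\in Q$ and $R<1/2$.

Let $m_k$ be the supremum of all $m$ for which there are $k$ pairwise disjoint gaps of modulus $m$. We put $m_k=0$ if there is no such $m$. Since $R$ can be decreased, every positive $m<m_k$ is attained.

**Theorem 4.1.** *Let $d=2$. For every open set $\Omega\subset Q$ and every $L$,*

$$\lambda_k\asymp(1+m_k)^{-2},\qquad k=1,\dots,N .$$

*In particular, $\kappa(P)\asymp(1+m_1)^2$.*

For the continuous inequality (1), it is known that $H(\Omega)$ is finite exactly when the annuli in $\Omega$ that separate the complement have bounded moduli [1, 15]. Avkhadiev [2] gave explicit bounds in terms of the largest modulus. Theorem 4.1 gives the exact order for the discrete problem, and for all eigenvalues.

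The next two lemmas are stated for $d=2$ and $3$. We write $v_B$ for the mean of $v$ over a ball $B$, and put

$$\Phi_2(s)=1+\log s,\qquad\Phi_3(s)=s,\qquad e(v)=|\nabla v|^2+h^{-2}v^2\mathbf 1_{\Gamma_L}.$$

By Lemma 3.3,

$$\int e(u)\le Ca(u,u),\qquad u\in V^L. \tag{11}$$

The first lemma is a form of the discrete Sobolev inequality; cf. [19].

**Lemma 4.1.** *Let $v\in H^1(\mathbb R^d)$, and let $B'\subset B$ be balls of radii $\rho'$ and $\rho$. Then*

$$|v_B-v_{B'}|^2\le C\rho^{2-d}\,\Phi_d(\rho/\rho')\int_B|\nabla v|^2. \tag{12}$$

*For $z\in Z$ and $t\ge h$,*

$$t^{-2}\int_{B(z,t)}v^2\le C\,\Phi_d(t/h)\int_{B(z,t)}e(v). \tag{13}$$

*Proof.* Choose nested balls $B'=B_0\subset\dots\subset B_n=B$ with radii $\rho_i=\min(2^i\rho',\rho)$, with $n$ minimal. Poincaré's inequality in $L^1$ gives $|v_{B_i}-v_{B_{i-1}}|\le C\rho_i^{1-d}\int_{B_i}|\nabla v|$. If $y'$ is the center of $B'$, summation yields

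$$|v_B-v_{B'}|\le C\int_B|\nabla v(y)|\,(\rho'+|y-y'|)^{1-d}\,dy .$$

The Cauchy-Schwarz inequality gives (12). For (13), take $B=B(z,t)$ and $B'=B(z,h)\subset\Gamma_L$. We combine (12) with

$$|v_{B'}|^2\le Ch^{2-d}\int_{B'}e(v),\qquad t^{-2}\int_Bv^2\le Ct^{d-2}|v_B|^2+C\int_B|\nabla v|^2,$$

and note that $(t/h)^{d-2}\le\Phi_d(t/h)$. □

**Lemma 4.2.** *Let $t\ge h$. Suppose that $t^{-2}\int_{B(z,2t)}v^2\le K\int_{B(z,2t)}e(v)$ for all $z\in Z$. Then*

$$t^{-2}\int_{\{\delta\le t\}}v^2\le CK\int_{\{\delta\le3t\}}e(v).$$

*Proof.* Take a maximal $t$-separated subset of $Z$. The balls of radius $2t$ about its points cover $\{\delta\le t\}$, lie in $\{\delta\le3t\}$, and have bounded overlap. □

In the plane, the logarithm in (13) can be replaced by $1+m_k$ at the price of $k-1$ linear constraints.

**Lemma 4.3.** *Let $d=2$ and $m=1+m_k$. There is a subspace $X\subset H^1(\mathbb R^2)$, of codimension at most $k-1$, such that*

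$$t^{-2}\int_{B(z,t)}v^2\le Cm\int_{B(z,t)}e(v),\qquad v\in X,\quad z\in Z,\quad t\ge h .$$

*Proof.* Let $\mathcal A$ be a maximal family of pairwise disjoint gaps of modulus $m$. It has at most $k-1$ members, and may be empty. Let $X$ consist of the functions with mean zero on the inner disc $B(z',r')$ of each gap $\{r'<|y-z'|<R'\}$ in $\mathcal A$.

Fix $v\in X$ and write $\mathcal E(B)=m\int_Be(v)$. By Poincaré's inequality, it suffices to prove

$$|v_B|\le C_1\,\mathcal E(B)^{1/2},\qquad B=B(z,t),\quad z\in Z,\quad t\ge h. \tag{14}$$

Put $R=t/5$, $r=2^{-m}R$ and $A=\{r<|y-z|<R\}$. There are three cases, in which $C_0$ denotes one absolute constant.

(a) *$r<4h$.* Then $t/h<20\cdot2^m$, and (13) gives $|v_B|\le C_0\mathcal E(B)^{1/2}$.

(b) *$A$ is a gap.* By maximality, $A$ has a point $y$ in common with some $A'=\{r'<|y-z'|<R'\}$ in $\mathcal A$. The definition of a gap implies $\operatorname{dist}(y,Z)\ge|y-z|/2$, and likewise for $z'$. Since $z,z'\in Z$, the distances $|y-z|$ and $|y-z'|$ differ by a factor of at most two. It follows that

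$$r'<2R,\qquad |z-z'|<3R,\qquad r'=2^{-m}R'>2^{-m-1}r=2^{-2m}t/10 .$$

Thus $B(z',r')\subset B$, and the ratio of the radii is at most $10\cdot4^m$. The mean of $v$ over $B(z',r')$ is zero, so (12) gives $|v_B|\le C_0\mathcal E(B)^{1/2}$.

(c) *$r\ge4h$ and $A$ is not a gap.* There is then a point $z_1\in Z$ with $r/2<|z_1-z|<2R$. The discs $B_1=B(z,r/4)$ and $B_2=B(z_1,r/4)$ are disjoint, lie in $B$, are centered in $Z$, and have radius at least $h$. By (12),

$$|v_B|\le C_0\mathcal E(B)^{1/2}+\tfrac12\big(|v_{B_1}|+|v_{B_2}|\big).$$

We have $\mathcal E(B_1)+\mathcal E(B_2)\le\mathcal E(B)$. If (14) holds for $B_1$ and $B_2$, we therefore obtain

$$|v_B|\le\big(C_0+C_1/\sqrt2\big)\,\mathcal E(B)^{1/2}.$$

With $C_1=4C_0$, inequality (14) follows by induction on $\lfloor\log_2(t/h)\rfloor$. □

*Proof of Theorem 4.1.* We begin with the lower bound. Let $m$ and $X$ be as in Lemma 4.3. By Lemma 4.2,

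$$t^{-2}\int_{\{\delta\le t\}}v^2\le Cm\int_{\{\delta\le3t\}}e(v),\qquad v\in X,\quad t\ge h .$$

Let $0<\eta\le1$. We multiply by $t^{-1-\eta}$ and integrate over $t>h$. Since $\delta\ge h$, this gives

$$\int v^2\delta^{-2-\eta}\le\frac{Cm}{\eta}\int e(v)\,\delta^{-\eta}.$$

Let $u\in V^L$ be such that $v=u\delta^{\eta/2}\in X$. Because $|\nabla\delta|\le1$, we have $e(v)\delta^{-\eta}\le2e(u)+\eta^2u^2\delta^{-2}$. By (11),

$$b_1(u)\le C_2m\,\eta^{-1}a(u,u)+C_2m\,\eta\,b_1(u),$$

with an absolute constant $C_2\ge1$. For $\eta=1/(2C_2m)$, we obtain $b_1(u)\le4C_2^2m^2a(u,u)$. This holds on a subspace of $V^L$ of codimension at most $k-1$. Hence $\mu_k\ge cm^{-2}$, and Theorem 3.1 gives $\lambda_k\ge c(1+m_k)^{-2}$.

For the upper bound, (5) allows us to assume that $m_k$ exceeds a large absolute constant. Take $k$ disjoint gaps of modulus $m=m_k/2$. For each such gap $A$, let $u$ be the nodal interpolant of

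$$g(y)=\max\{0,\ \min(s-1,\ m-1-s)\},\qquad s=\log_2(|y-z|/r). \tag{15}$$

The function $g$ vanishes on $Z$, and the fine elements have diameter less than $r/2$. Thus $u\in V^L$, and $u$ is supported in $A$. On $A$,

$$|\nabla u|\le C/|y-z|,\qquad|u-g|\le C,\qquad\delta\le2|y-z| .$$

It follows that $a(u,u)\le Cm$. Also $u\ge m/4$ for $m/3<s<2m/3$, so that $b_1(u)\ge cm^3$. The $k$ functions have disjoint supports, and therefore $\mu_k\le Cm^{-2}$. Theorem 3.1 completes the proof. □

*Remark 4.1.* If $\mathbb R^d\setminus\Omega$ is connected, then $Z$ is connected by edges of the fine triangulation. Indeed, the open sets $\omega^L_z$, $z\in Z$, cover the complement, each of them meets it, and two of them intersect only if their nodes share an edge. In the plane there are then no gaps. One absolute constant thus bounds $\kappa(P)$ for all simply connected $\Omega$, as also follows from Corollary 3.1 and [1].

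*Remark 4.2.* Let $\Omega$ be the square with its center removed, and let $L>4$. The gaps are the annuli about the center with $4h\le r<R\le1/4$. Hence $m_k=(L-4)/k$ and

$$\lambda_k\asymp\min(1,\ k^2/L^2).$$

A single constrained node already makes the condition number of order $L^2$.

## 5. Multiplicative variants

Let $S_l=\prod_{x\in\mathcal N^l}(I-P^l_x)$ be a Gauss-Seidel sweep on level $l$, in any fixed order. For an integer $\gamma\ge1$, define operators on $V^L$ by

$$E_0=I,\qquad E_l=S_l^*\,E_{l-1}^{\gamma}\,S_l,\qquad E=E_L .$$

Then $E$ propagates the error of the symmetric multigrid cycle with $\gamma$ coarse corrections. The V-cycle is $\gamma=1$, and the W-cycle is $\gamma=2$. Each $E_l$ is self-adjoint, satisfies $0\le E_l\le I$, and is the identity on the orthogonal complement of $V^l$. Since $S_l$ is a strict contraction on $V^l$, the restriction $G_l$ of $I-E_l$ to $V^l$ is positive definite.

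**Theorem 5.1.** *For every open set $\Omega\subset Q$, every $L$ and every $\gamma\ge1$,*

$$a\big((I-E)^{-1}u,u\big)\asymp a(u,u)+b_\gamma(u),\qquad u\in V^L,$$

*with constants depending only on $d$ and $\gamma$. In particular, $1-\|E\|_a\asymp1/H_\gamma$. If $F$ is the product of all the factors $I-P^l_x$, each taken once in any order, then $1-\|F\|_a\asymp1/H_1$.*

The first lemma is a variant of [20, Lemma 5.4].

**Lemma 5.1.** *Let $M=(I-\Pi_n)\cdots(I-\Pi_1)$, where the $\Pi_i$ are $a$-orthogonal projections, not necessarily distinct. Then*

$$a(f-Mf,f)\le2\sum_ia(\Pi_if,f).$$

*Proof.* Let $f_0=f$ and $f_i=(I-\Pi_i)f_{i-1}$. Then $f-Mf=\sum_i\Pi_if_{i-1}$, and

$$\sum_i\|\Pi_if_{i-1}\|_a^2=\|f\|_a^2-\|Mf\|_a^2\le2a(f-Mf,f).$$

Now apply the Cauchy-Schwarz inequality to $a(f-Mf,f)=\sum_ia(\Pi_if_{i-1},\Pi_if)$. □

The second lemma is a two-level estimate with an inexact coarse solver, in the spirit of [4, 12]. It is essential that no constant multiplies the factor $1/\gamma$.

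**Lemma 5.2.** *For $v\in V^l$ and $w\in V^{l-1}$,*

$$a(G_l^{-1}v,v)\le\frac1\gamma\,a(G_{l-1}^{-1}w,w)+C\big(h_l^{-2}\|v-w\|^2+a(w,w)\big).$$

*Proof.* Let $f\in V^l$, and write $f-S_lf=\sum_xc_x\phi^l_x$. By the Pythagorean theorem,

$$D:=\|f\|_a^2-\|S_lf\|_a^2=\sum_x\|c_x\phi^l_x\|_a^2 .$$

By (3), $\|f-S_lf\|_a\le CD^{1/2}$. Just after the node $x$ has been relaxed, the iterate is orthogonal to $\phi^l_x$. Hence $|a(f,\phi^l_x)|\le Ch_l^{d-2}\sum|c_y|$, where $y$ runs over $x$ and its neighbors. It follows that

$$|a(f,\psi)|\le Ch_l^{-1}\|\psi\|\,D^{1/2},\qquad\psi\in V^l .$$

Let $g$ be the $a$-orthogonal projection of $S_lf$ onto $V^{l-1}$, and let $\tilde G$ be the restriction of $I-E_{l-1}^\gamma$ to $V^{l-1}$. Then $a(G_lf,f)=D+a(\tilde Gg,g)$. From

$$a(v,f)=a(v-w,f)+a(w,f-S_lf)+a(w,g)$$

and the Cauchy-Schwarz inequality, we obtain

$$a(v,f)^2\le\Big[C\big(h_l^{-2}\|v-w\|^2+a(w,w)\big)+a(\tilde G^{-1}w,w)\Big]\,a(G_lf,f).$$

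The choice $f=G_l^{-1}v$ shows that the bracket bounds $a(G_l^{-1}v,v)$. Finally, for $0\le t<1$,

$$\frac1{1-t^\gamma}=1+\frac{t^\gamma}{(1-t)(1+t+\dots+t^{\gamma-1})}\le1+\frac1{\gamma(1-t)} .$$

Therefore $\tilde G^{-1}\le I+\gamma^{-1}G_{l-1}^{-1}$. □

*Proof of Theorem 5.1.* Inequality (6) and Lemma 5.1 give $cP\le I-F^*F\le4P$. The assertion about $F$ now follows from Theorem 3.1. So does the case $\gamma=1$, since then $E=F^*F$ with $F=S_1\cdots S_L$.

Let $\gamma\ge2$, so that $\sum_l\gamma^{l-L}\le2$. We apply Lemma 5.2 on each level, with the functions $v=v_l$ and $w=v_{l-1}$ of Lemma 3.2. By (10), (9) and (7),

$$a(G_L^{-1}u,u)\le C\sum_{l=0}^L\gamma^{l-L}\big(a(u,u)+h_l^{-2}\|u-v_l\|^2\big)\le C\big(a(u,u)+b_\gamma(u)\big).$$

For the converse, note first that $a(u,u)\le a(G_L^{-1}u,u)$. Put

$$T=\sum_l\gamma^{L-l}\sum_xP^l_x .$$

Each factor of level $l$ occurs $2\gamma^{L-l}$ times in $E$, so Lemma 5.1 gives $G_L\le4T$. The functions $u^l=\gamma^{L-l}\sum_xP^l_xT^{-1}u\in V^l$ add up to $u$. By (3),

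$$\sum_l\gamma^{l-L}h_l^{-2}\|u^l\|^2\le Ca(T^{-1}u,u)\le Ca(G_L^{-1}u,u). \tag{16}$$

Let $U_j=\sum_{l\le j}u^l\in V^j$. By Lemma 3.3 and (10),

$$J_j(u)\le2h_j^{-2}\|u-U_j\|^2+2J_j(U_j)\le C\big(h_j^{-2}\|u-U_j\|^2+a(u,u)\big).$$

Moreover,

$$\gamma^{(j-L)/2}h_j^{-1}\|u-U_j\|\le\sum_{l>j}2^{j-l}\,\gamma^{(l-L)/2}h_l^{-1}\|u^l\| .$$

Young's inequality, (16) and (7) now give $b_\gamma(u)\le Ca(G_L^{-1}u,u)$.

Since $E\ge0$, the largest eigenvalue of $(I-E)^{-1}$ is $1/(1-\|E\|_a)$. This proves the estimate of the norm. □

*Remark 5.1.* Theorems 3.1 and 4.1, and the assertions about $E$ for $\gamma\ge2$, extend to forms $\int\sum a_{ij}\partial_iu\,\partial_jv$ with symmetric, bounded, measurable and uniformly elliptic coefficients. The constants then also depend on the ellipticity bounds. Indeed, the energy and the minimum in (4) change by bounded factors, and the proofs of Lemmas 5.1 and 5.2 apply unchanged.

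## 6. The worst domains

We conclude by maximizing over $\Omega$ for given $L$. Equivalently, we consider all principal submatrices of the five-point or seven-point Laplacian on $Q$.

**Theorem 6.1.** *For each class of open sets $\Omega\subset Q$ in Table 1, the supremum of $1/(1-\|E\|_a)$ over the class lies between $c$ and $C$ times the entry shown. The column $\gamma=1$ also gives the order of the supremum of $\kappa(P)$.*

**Table 1.** Exact order of the worst value of $1/(1-\|E\|_a)$

| Class of sets | $\gamma=1$ | $\gamma=2$ | $\gamma\ge3$ |
|---|---|---|---|
| $d=2$, connected complement | $1$ | $1$ | $1$ |
| $d=2$, all open sets | $L^2$ | $1$ | $1$ |
| $d=3$, connected complement | $L^2$ | $1$ | $1$ |
| $d=3$, all open sets | $h^{-2/3}$ | $L$ | $1$ |

The upper bound $L^2$ in the plane is essentially that of [10].

*Proof.* By Theorems 3.1 and 5.1, it suffices to estimate $H_\gamma$. The first row follows from Remark 4.1 and $H_\gamma\le H_1$.

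*Upper bounds.* Inequality (13), Lemma 4.2 and (11) give $J_l(u)\le C\Phi_d(2^{L-l})\,a(u,u)$. Friedrichs' inequality on $Q$ gives $J_l(u)\le C4^la(u,u)$. Hence, by (7),

$$H_\gamma\le C\sum_{j=0}^L\gamma^{-j}\min\{\Phi_d(2^j),\ 4^{L-j}\}. \tag{17}$$

This proves the upper bounds in the second and fourth rows.

For the third row, we show that (13), and with it (17), holds with $\Phi_2$ in place of $\Phi_3$. We may assume that $t>8h$. By Remark 4.1, there is a path of mesh edges with nodes in $Z$ that starts at $z$, stays within distance $t/2$ of $z$, and ends at distance at least $t/4$. Along this path one coordinate, say $y_3$, covers an interval of length at least $ct$.

For each $s$ in that interval, the plane $y_3=s$ passes within $h/2$ of a node of the path. Its intersection with $B(z,t)$ is therefore a disc of radius at least $t/2$, containing a disc of radius $h/2$ that lies in $\Gamma_L$. We apply the two-dimensional proof of (13) to these discs and integrate over $s$. This gives

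$$t^{-2}\int_Yv^2\le C\,\Phi_2(t/h)\int_{B(z,t)}e(v)$$

for a set $Y\subset B(z,t)$ of measure at least $ct^3$. Poincaré's inequality allows us to replace $Y$ by $B(z,t)$.

*Lower bounds.* We may assume that $L$ is large. The second row is settled by Remark 4.2.

For the third row, remove the line $y_1=y_2=1/2$ from the cube. Let $g$ be the function (15) with center $z=(1/2,1/2)$, $r=4h$ and $m=L-4$. Let $u$ be the interpolant of $g(y_1,y_2)\sin\pi y_3$. The derivatives in $y_1$ and $y_2$ contribute at most $CL$ to the energy. The derivative in $y_3$ contributes at most $C$, since $g$ is bounded on its support by the square integrable function $\log_2(1/|(y_1,y_2)-z|)$. As in Sect. 4, $b_1(u)\ge cL^3$. Thus $H_1\ge cL^2$.

For the fourth row, let $\rho=2^{-\lfloor L/3\rfloor}$, so that $h\le\rho^3\le4h$, and let $\Omega=Q\setminus\rho\mathbb Z^3$. Take the interpolant of $\prod_i\sin\pi y_i$ on $Q$, and replace its values at the lattice points by zero. The resulting function $u\in V^L$ satisfies

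$$a(u,u)\le C(1+h\rho^{-3})\le C .$$

There are at least $c\rho^{-3}$ lattice points $z$ in $[1/4,3/4]^3$. On the disjoint shells $2h<|y-z|<\rho/2$ about them, $u\ge c$ and $\delta\le2|y-z|$. Therefore

$$b_1(u)\ge c\rho^{-2}\ge ch^{-2/3},\qquad b_2(u)\ge c\rho^{-3}h\log\frac{\rho}{4h}\ge cL . \qquad\square$$

**Corollary 6.1.** *Let $d=2$ or $3$, and take $\gamma=d$. There is an absolute constant $q<1$ such that $\|E\|_a\le q$ for every open set $\Omega\subset Q$ and every $L$. One cycle takes at most $CN$ arithmetic operations. No smaller $\gamma$ admits such a constant $q$.*

*Proof.* Only the operation count remains. The level $l$ matrix is the standard $(2d+1)$-point matrix restricted to $\mathcal N^l$, so a visit to that level costs $O(\#\mathcal N^l)$ operations. Empty levels are omitted. Comparing values at the fine nodes, we find

$$\sum_{x\in\mathcal N^l}\phi^l_x\le\sum_{x\in\mathcal N^L}\phi^L_x .$$

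Integration gives $\#\mathcal N^l\le2^{-d(L-l)}N$. Level $l$ is visited $\gamma^{L-l}$ times, and $\gamma<2^d$. □

*Remark 6.1.* Stabilizing a multilevel method by polynomial iterations on coarse levels is a classical idea; cf. Vassilevski [17]. Corollary 6.1 shows that, for Dirichlet conditions on any set, the plain cycle with $\gamma=d$ already suffices. It needs no eigenvalue estimates and no special treatment of the boundary.
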